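# When Is Communication Free in Block Coordinate Federated Learning? Four Blocks and the 1/e Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated block coordinate methods such as ParaBlock train one of $B$ blocks per round and transmit it in the background, so every update arrives $\tau$ rounds late. For fixed $\tau$ the time saved is a constant factor, and a rate stated up to constants cannot show whether staleness takes the saving back. We therefore study the leading constant of the minimax error, for convex objectives whose stochastic subgradients have bounded second moment. Call staleness *free* if this constant is the same as with instantaneous communication. We prove that one round of staleness is free if and only if $B\ge4$, and that two rounds are free if and only if $B\ge7$. In general, the critical ratio $\tau/B$ tends to $1/e$. The upper bounds come from a new correlated block schedule. The lower bounds hold for all randomized algorithms in the protocol and are governed by Shearer's threshold for the Lovász local lemma. Deterministic algorithms and independent uniform block sampling never make staleness free: they need $1+\tau/B$ times as many rounds.

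## 1 Introduction

In federated training of large models, even one block of parameters takes a long time to transmit. ParaBlock (Wang, Cao and Chen, 2026) overlaps this transmission with the training of the next block. Its authors prove an $O(1/\sqrt T)$ rate and observe little loss from the resulting staleness. Their ablations leave three questions to experiment: how many blocks to use, how to schedule them, and how many rounds of staleness can be tolerated.

These questions depend on constants. With one round of staleness, overlap at most halves the duration of a round. If it also multiplies a $1/\sqrt T$ error by $\sqrt2$, nothing has been gained. With a single block, this is exactly what happens in the worst case.

We ask when splitting the model into blocks makes communication cost nothing, even in the leading constant. Our contributions are as follows.

- **A schedule that removes staleness.** We construct a random block schedule under which delayed block SGD has error at most $GR\sqrt{B/T}$ for every $T$. It exists when $B\ge4\tau$, when $(B,\tau)=(7,2)$, and when $B\ge e(\tau+10\tau^{2/3})$. No algorithm has a better leading constant, even with zero delay.
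- **A matching converse.** If $B<(\tau+1)^{\tau+1}/\tau^\tau$, every randomized algorithm has a strictly worse leading constant. This gives the thresholds $4$, $7$ and $(e+o(1))\tau$. For $\tau=1$, the case ParaBlock is built on, the converse holds even without gradient noise.
- **The cost of the usual schedules.** We find the exact minimax error of deterministic algorithms on noiseless instances. It is attained by pausing $\tau$ rounds after every sweep over the blocks. Independent uniform sampling is no better asymptotically.

## 2 Related Works

**Overlapping communication and computation.** Delayed averaging (Zhu et al., 2021), ParaBlock, its hierarchical extension (Wang and Tan, 2026), and LOSCAR-SGD (Maziane et al., 2026) all compute while messages are in transit. We know of no analysis in this line that identifies the optimal leading constant.

**Delayed optimization.** For full gradients, waiting for outstanding answers is optimal up to constants (Woodworth et al., 2018). For smooth objectives dominated by noise, a fixed delay affects only lower-order terms (Arjevani et al., 2020). Asynchronous coordinate descent retains linear speedup up to a delay of order $\sqrt B$, under conditions on the coupling between blocks (Cheung et al., 2021). For smooth strongly convex objectives with condition number $\kappa$, A2BCD matches its serial guarantee to leading order when $\tau\ll\sqrt B\,\kappa^{-1/4}$ and all smoothness constants coincide (Hannah et al., 2019). We treat a different function class, allow $\tau$ proportional to $B$, and compare with the best possible algorithm. The fact that delayed updates interfere only through overlapping supports underlies Hogwild (Niu et al., 2011) and the perturbed iterate analysis of Mania et al. (2017).

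**Finitely dependent processes.** The number $\tau^\tau/(\tau+1)^{\tau+1}$ is the local lemma threshold for events on a line with dependence range $\tau$ (Shearer, 1985; Liggett et al., 1997). Holroyd and Liggett (2016) constructed a stationary 1-dependent proper 4-coloring of the integers. Schramm showed that three colors do not suffice (see Holroyd et al., 2017). Our schedules are a one-sided relaxation of such colorings, and our weight function comes from Shearer's recursion. What is new is that this threshold governs optimization by arbitrary algorithms, together with a schedule that approaches it for large $\tau$.

**Lower-bound techniques.** We use resisting oracles (Nemirovski and Yudin, 1983), random embeddings (Woodworth and Srebro, 2016), and oracles that answer only with some probability (Arjevani et al., 2023). Recording history in the iterate through small gradient components is related to the constructions of Schliserman et al. (2024).

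## 3 Preliminaries and Motivations

We minimize $f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta)$, where $\theta=([\theta]_1,\dots,[\theta]_B)$. Let $g_t(\theta,\xi_t)$ be the average of the clients' stochastic subgradients in round $t$, where $\xi_t$ collects their samples.

**The protocol.** In round $t=1,\dots,T$, the algorithm chooses a point $\theta_t$ and a block $b_t$. The clients compute and transmit that block. The aggregated answer is
$$\Delta_t=[g_t(\theta_t,\xi_t)]_{b_t},$$
padded with zeros in the other blocks. The pair $(\theta_t,b_t)$ may be any measurable function of the algorithm's random seed and the delivered answers $\Delta_1,\dots,\Delta_{t-\tau-1}$. After round $T$, the algorithm receives the remaining answers and outputs $\hat\theta$.

For $\tau=1$ this is ParaBlock's communication pattern. Unlike ParaBlock, the protocol has all clients query a common point, so it includes neither private local models nor multiple local steps.

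**Two competing requirements.** A schedule should avoid blocks that are still in transit, since a second query may only repeat the first answer. It should also be unpredictable from the current model, since otherwise the gradient can be small on the block about to be queried. A cyclic order with $B>\tau$ meets only the first requirement, and independent sampling meets only the second. The requirements conflict because a block that has been missing from the delivered updates for a long time is likely to be in transit.

## 4 Shortlist Scheduling: A New Block Selection Method

We group rounds into stages of length $q$.

**Definition 4.1.** A *$(q,r)$-schedule* is a random sequence $D_1,D_2,\dots$ of $q$-element sets of blocks such that:

- **(S1)** $D_k\cap D_l=\varnothing$ whenever $0<|k-l|\le r$.
- **(S2)** $\Pr(b\in D_k\mid D_1,\dots,D_{k-r-1})=q/B$ for all $b$ and $k$.

Given such a schedule with $qr\ge\tau$, training proceeds as follows.

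> **Algorithm 1: Delayed block SGD**
>
> For each stage $k=1,2,\dots$, stopping after round $T$:
> 1. Assign the blocks of $D_k$ to rounds $(k-1)q+1,\dots,kq$ in an independent, uniformly random order.
> 2. In each such round $t$, query block $b_t$ at $\theta_t=-\eta\sum_{s\le(k-r-1)q}\Delta_s$.
>
> Output $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

All answers used in step 2 have been delivered, because $qr\ge\tau$. The schedule does not depend on the data, so clients can generate it from a shared seed.

To build a schedule, we keep a shortlist for each upcoming stage. Set $n_0=q$ and $n_j=\lceil(1+1/r)n_{j-1}\rceil$. Suppose that $B\ge(r+1)n_r$, and put $p=n_r/B$.

> **Algorithm 2: Shortlist schedule**
>
> Start with uniformly random disjoint sets $C_0,\dots,C_r$ with $|C_j|=n_j$. For $k=1,2,\dots$:
> 1. Output $D_k=C_0$.
> 2. For $j=1,\dots,r$, keep a uniformly random subset $C'_{j-1}\subset C_j$ of size $n_{j-1}$.
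> 3. Set $\pi_b=0$ for kept blocks, $\pi_b=pn_j/(n_j-n_{j-1})$ for blocks dropped from $C_j$ in step 2, and $\pi_b=p$ for all other blocks.
> 4. Draw a set $C'_r$ of size $n_r$ with inclusion probabilities $\pi_b$. Replace every $C_j$ by $C'_j$.

Since $n_j-n_{j-1}\ge n_j/(r+1)\ge pn_j$, all $\pi_b$ lie in $[0,1]$. They sum to $pB=n_r$. Step 4 can therefore use systematic sampling: lay intervals of lengths $\pi_b$ end to end, and select those hit by a uniformly shifted unit grid.

**Lemma 4.2.** A $(q,r)$-schedule with $qr\ge\tau\ge1$ exists if
$$B\ge4\tau,\qquad\text{or}\qquad B\ge e(\tau+10\tau^{2/3}),\qquad\text{or}\qquad(B,\tau)=(7,2).\tag{1}$$

*Proof.* In Algorithm 2, $D_{k+j}$ is contained in the list $C_j$ of stage $k$. The lists are disjoint, which gives (S1).

For $k\le r+1$, (S2) holds by symmetry. For larger $k$, condition on all lists up to stage $k-r-1$. A member of $C_j$, $j\ge1$, is dropped with probability $(n_j-n_{j-1})/n_j$. Hence every block enters the next $C_r$ with probability $p$. It then survives $r$ thinnings with probability $n_0/n_r$, and so lies in $D_k$ with probability $q/B$.

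Taking $r=1$ and $q=\tau$ covers $B\ge4\tau$. In general, $n_j+r\le(1+1/r)(n_{j-1}+r)$, so $n_r\le e(q+r)$. With $r=\lceil\tau^{1/3}\rceil$ and $q=\lceil\tau/r\rceil$,
$$(r+1)n_r\le e\big(\tau+\tau/r+(r+1)^2\big)\le e(\tau+10\tau^{2/3}).$$

For $(B,\tau)=(7,2)$, use the doubly stochastic matrix
$$W=\frac1{42}\begin{pmatrix}0&0&0&0&14&21&7\\14&9&9&9&1&0&0\\14&9&9&9&1&0&0\\14&9&9&9&1&0&0\\0&9&9&9&1&0&14\\0&6&6&6&10&0&14\\0&0&0&0&14&21&7\end{pmatrix}.$$
The first columns of $W$, $W^2$ and $W^3$ are
$$\tfrac13(0,1,1,1,0,0,0)^\top,\qquad\tfrac1{14}(0,3,3,3,3,2,0)^\top,\qquad\tfrac17(1,\dots,1)^\top.$$
Place the blocks in seven seats uniformly at random. Each round, select the block in seat 1. Then apply an independent random permutation that moves seat $i$ to seat $j$ with probability $W_{ij}$, which exists by Birkhoff's theorem. The first two columns give (S1) and the third gives (S2), with $(q,r)=(1,2)$. ∎

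## 5 Theoretical Analysis

**Assumption 5.1 (Convexity).** The function $f$ is convex and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.

**Assumption 5.2 (Bounded second moment).** The samples $\xi_t$ are independent of each other and of the algorithm's seed. For all $t$ and $\theta$,
$$\mathbb E\,g_t(\theta,\xi_t)\in\partial f(\theta),\qquad \mathbb E\|g_t(\theta,\xi_t)\|^2\le G^2.$$

The function and the maps $g_t$ are fixed before the run, and $g_t$ does not take the chosen block as an input. An instance is *noiseless* if $g_t(\theta,\xi)=g(\theta)$.

Let $\mathcal E_T$ be the minimax value of $\mathbb E f(\hat\theta)-f(\theta^*)$ over randomized algorithms and instances, with a supremum over the block dimensions. Define the *period*
$$P(B,\tau)=\liminf_{T\to\infty}\frac{T\,\mathcal E_T^2}{G^2R^2}.$$
This is the number of rounds that are worth one full, undelayed gradient step. Let $P_0\le P$ be the same quantity for noiseless instances.

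**Theorem 5.3 (Upper bound).** Under condition (1), Algorithm 1 with $\eta=(R/G)\sqrt{B/T}$ satisfies, for every $T$,
$$\mathbb E f(\hat\theta)-f(\theta^*)\le GR\sqrt{B/T}.$$

**Theorem 5.4 (Lower bounds).**

1. For all $B\ge1$ and $\tau\ge0$, we have $\max\{B,\ \tau+\frac{B+1}2\}\le P_0\le P\le B+\tau$.
2. If $\tau\ge1$ and $B\le2\tau+1$, then $P_0>B$.
3. If $\tau\ge1$ and $B<(\tau+1)^{\tau+1}/\tau^\tau$, then $P>B$.

In particular $P(B,0)=B$. We call staleness *free* when $P(B,\tau)=B$. The threshold in part 3 equals $4$ for $\tau=1$, equals $6.75$ for $\tau=2$, and always exceeds $e\tau$. Combining it with Theorem 5.3 gives our main conclusion.

**Corollary 5.5.** One round of staleness is free if and only if $B\ge4$, with or without noise. Two rounds are free if and only if $B\ge7$. If $B\to\infty$ and $\tau/B\to c$, then staleness is eventually free when $c<1/e$ and eventually not free when $c>1/e$.

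**Theorem 5.6 (The usual schedules).** On noiseless instances:

1. The minimax error of deterministic algorithms is exactly
$$\frac{GR}{\sqrt{\lfloor(T+\tau)/(B+\tau)\rfloor+1}}.$$
2. Algorithms that draw their blocks independently and uniformly have minimax error at least $(1-o(1))GR\sqrt{(B+\tau)/T}$.

**Remark 5.7.** ParaBlock's main experiments use $B=14$ or $16$, for which (1) holds up to $\tau=3$. Theorem 5.6 covers sequential, reverse sequential, deterministic gradient-guided and independent random selection. In our protocol, none of them reaches the optimal constant.

**Remark 5.8 (Other optimizers).** Let each block of $\theta_t$ be produced by an arbitrary online learner, such as AdaGrad, from the answers applied to that block. The proof of Theorem 5.3 gives
$$\mathbb E\sum_t\langle g_t,\theta_t-\theta^*\rangle=B\sum_b\mathbb E\,\mathrm{Regret}_b([\theta^*]_b).$$
Here $\mathrm{Regret}_b$ is that learner's linear regret on its own answers, received *without delay*.

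## 6 Conclusion

Background communication can be free in the leading constant. This requires about $e$ blocks per round of delay and a correlated random schedule.

Some questions remain open. For $\tau\ge3$ we locate the threshold only to within $O(\tau^{2/3})$. Part 3 of Theorem 5.4 uses independent noise whose law varies with the round, and it does not quantify $P-B$. For time-invariant oracles we prove only that $B\ge2\tau+2$ is necessary. We do not treat smooth non-convex objectives or local steps, and we report no experiments.

## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 5.3

Let $\tilde\theta_t=-\eta\sum_{s<t}\Delta_s$. By (S1), no answer missing from $\theta_t$ lies in block $b_t$, so $[\theta_t]_{b_t}=[\tilde\theta_t]_{b_t}$. Expanding $\|\tilde\theta_{t+1}-\theta^*\|^2$ and summing gives
$$\sum_t\langle\Delta_t,\theta_t-\theta^*\rangle=\sum_t\langle\Delta_t,\tilde\theta_t-\theta^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|\Delta_t\|^2.\tag{2}$$
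For $t$ in stage $k$, both $\theta_t$ and $g_t=g_t(\theta_t,\xi_t)$ are determined by the samples, by $D_1,\dots,D_{k-r-1}$, and by the orders of these sets. By (S2), $b_t$ is uniform and independent of all of them. Hence
$$\mathbb E\langle\Delta_t,\theta_t-\theta^*\rangle=\frac1B\,\mathbb E\langle g_t,\theta_t-\theta^*\rangle\ge\frac{\mathbb Ef(\theta_t)-f(\theta^*)}B,\qquad\mathbb E\|\Delta_t\|^2\le\frac{G^2}B.$$
Substitute these into (2) and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 5.6 and of $P\le B+\tau$

Put $n=\lfloor(T+\tau)/(B+\tau)\rfloor$.

**Sweeping and waiting.** Query all blocks at one point, wait $\tau$ rounds, and take a step along the sum of the answers. There is time for $n$ sweeps. If each sweep has a fresh random order, this sum has conditional mean in the subdifferential and second moment at most $G^2$. On noiseless instances any fixed order works.

Use the step size $R/(G\sqrt{n+1})$. Apply the telescoping in (2) to the $n+1$ iterates, with an unqueried subgradient at the last one. Their average has error at most $GR/\sqrt{n+1}$.

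By scaling, all lower bounds may be proved with $R=1$ and any convenient $G$.

**Deterministic algorithms.** Let
$$f(\theta)=\max\Big\{\max_{j\le n+1}\langle v_j,\theta\rangle,\ -(n+1)^{-1/2}\Big\},$$
where the $v_j$ are orthonormal and each lies in a single block. When the first term is active, the oracle returns the maximizing $v_j$ of least index.

Divide time into phases of $B+\tau$ rounds. We choose $v_j$ orthogonal to all queries in phases $1,\dots,j$. Answers in phase $j$ then involve only $v_1,\dots,v_j$.

Suppose $v_1,\dots,v_{j-1}$ are fixed. Answer the first $B-1$ queries of phase $j$ as if $v_j$ vanished on their blocks. Because of the delay, this determines all queries of the phase. Now choose $v_j$ in a block not among those $B-1$, orthogonal to the earlier vectors and to all queries so far. This is possible in high dimension and agrees with the answers given.

Phase $n+1$ has at most $B-1$ rounds. Thus $\hat\theta$ is determined before $v_{n+1}$ is chosen, and we also take $v_{n+1}\perp\hat\theta$. Then $f(\hat\theta)\ge0$, while the unit vector $-\sum_jv_j/\sqrt{n+1}$ attains the minimum $-(n+1)^{-1/2}$.

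**Independent sampling.** Apply Lemma B.1 to
$$F(z)=B^{-1/2}\sum_b\max_{j\le n'}(z_{b,j}-\lambda j),$$
with $\delta<\lambda/2$. An answer in block $b$ reaches at most one index beyond the largest delivered index. The rounds that increase the largest index of a block are therefore more than $\tau$ apart.

Among the rounds that query $b$, a largest set with this spacing is found greedily. Its gaps are independent with mean $\tau+B$. Fix $\beta>0$ and take $n'=\lceil(1+\beta)T/(B+\tau)\rceil$. With probability $1-o(1)$, no block reaches index $n'$. Taking $\lambda$ and $\delta$ small, the error is at least $(1-o(1))/\sqrt{n'}$. Let $\beta\to0$. ∎

### A.3 A family of hard instances

Fix an integer $S\ge2$ and put $\iota=1/S$. For an integer $n$, each block has coordinates $z_{b,j}$ indexed by *positions* $j\in\{\iota,2\iota,\dots,n\}$. Define
$$\mathcal C=\Big\{c:\ 0\le c_{b,j}\le1,\ \sum_{b,j}c_{b,j}=BS\Big\},\qquad m_b(c)=\iota\sum_jc_{b,j}.$$
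Thus $\sum_bm_b=B$. For a nondecreasing convex $C^1$ function $\omega$ with $\omega(0)=0$, let
$$F(z)=\frac1{\sqrt{BS}}\max_{c\in\mathcal C}\Big\{\langle c,z\rangle-\lambda\sum_{b,j}j\,c_{b,j}-\lambda S\sum_b\omega(m_b(c))\Big\}.$$
Let $c(z)$ be the maximizer of least norm. The noiseless oracle returns the subgradient $c(z)/\sqrt{BS}$, which has norm at most $1$. We have $F(0)\le0$, and $F(z^*)\le-n^{-1/2}$ at the unit vector $z^*=-\mathbf1/\sqrt{BSn}$.

We embed this template by Lemma B.1, whose notation $z_t,y_t,\Gamma$ we use, and we work on the event of that lemma. The parameters $S$ and $\omega$ stay fixed as $T\to\infty$. For each $T$ we choose $n$, then $\lambda$ small, and then $\delta$ small. Constants in $O(\cdot)$ depend only on $B$ and $\tau$.

**Lemma A.1.** Let $a_b\in[0,n-B-1]$ be multiples of $\iota$ such that $|z_{b,j}|\le\lambda\iota$ for all $j>a_b$. Write $m_b=m_b(c(z))$, and let $H_b$ be the largest position with $c_{b,j}(z)>0$, or $0$ if there is none. There is a number $\Lambda$ such that
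$$\Lambda\le a_b+m_b+\omega'(m_b)+2\iota\quad\text{for every }b,\tag{3}$$
$$H_b\le\Lambda-\omega'(m_b)+\iota\quad\text{whenever }H_b>a_b.\tag{4}$$

*Proof.* The KKT conditions give $\Lambda$ such that $j+\omega'(m_b)-z_{b,j}/\lambda$ is at most $\Lambda$ where $c_{b,j}>0$, and at least $\Lambda$ where $c_{b,j}<1$. The first condition gives (4). The interval $(a_b,a_b+m_b+\iota]$ contains more than $Sm_b$ positions, so one of them has $c_{b,j}<1$. This gives (3). ∎

Let the *height* $h_b(t)$ be the largest position of block $b$ appearing in $y_1,\dots,y_t$, or $0$ if there is none. Let $\bar h$ be the mean height, and put $u_t=h_{b_t}(t)-h_{b_t}(t-1)$. Call $T'\le T$ *admissible* if $\max_bh_b(T'-1)\le n-B-1$. Sums over $t$ below run up to an admissible $T'$.

In rounds with $y_t\ne0$, Lemma A.1 applies with $a_b=h_b(t-\tau-1)$, provided $\delta\le\lambda\iota$. If $u_t>0$, then (3) and (4) give $u_t\le m_{b_t}+3\iota$. Averaging (3) over $b$ also bounds the new height. Hence
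$$0\le u_t\le B+3,\qquad h_b(t)\le\bar h(t)+4+\omega'(B).\tag{5}$$
Telescoping the nonnegative quantity $\frac12\sum_b(h_b-\bar h)^2$, which starts at zero, gives
$$\sum_tu_t\big(\bar h(t-1)-h_{b_t}(t-1)\big)\le\frac{B-1}{2B}\sum_tu_t^2.\tag{6}$$

**Lemma A.2.** Suppose that, uniformly over algorithms and $n$, with probability $1-o(1)$ every admissible $T'$ satisfies $\sum_tu_t\le vT+o(T)$. Then $P\ge B/(v\Gamma^2)$. For the noiseless oracle, $P_0\ge B/v$.

*Proof.* Take $v'>v$ and $n=\lceil v'T/B\rceil$. Since $B\bar h(T')=\sum_tu_t$, (5) and induction on $T'$ show that all heights stay at most $n-B-1$ when $T$ is large. The top $S$ positions of every block are then absent from all answers. If $\hat z$ is within $\delta$ of their span, placing $c$ on these positions gives $F(\hat z)\ge-o(n^{-1/2})$. By Lemma B.1, the expected error is at least $(1-o(1))n^{-1/2}$, with $R=1$ and $G=\Gamma$. Some fixed embedding is at least as hard as the random one. Let $v'\downarrow v$. ∎

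### A.4 Proof of Theorem 5.4, parts 1 and 2

**The bound $P_0\ge\tau+(B+1)/2$.** Take $\omega=0$. By (4) and the average of (3), a height set in round $t$ is at most $\bar h(t-\tau-1)+1+3\iota$. Put
$$\beta=\frac{1+3\iota}{\tau+(B+1)/2}.$$
Date the initial heights $0,-1,\dots,1-B$, and date each later height by the round that set it. We claim that a height dated $s$ is at most $\beta(s+B+\tau)$.

This is immediate for $s\le\tau$. For $t>\tau$, the $B$ heights at time $t-\tau-1$ have distinct dates, whose mean is at most $t-\tau-(B+1)/2$. The claim follows by induction. Apply Lemma A.2 with $v=B\beta$ and let $S\to\infty$.

**The bound $P_0\ge B$.** Take $\omega'(m)=(S-1)m$. For later use, allow any $a_b\le h_b(t-1)$ that satisfy the hypothesis of Lemma A.1. Define
$$\mu_b(t)=1+\iota\big(\bar h(t-1)-h_b(t-1)\big),\qquad s_t=\mu_{b_t}(t)+5\iota-u_t.$$
Then $\sum_b\mu_b=B$, and $\mu_b=O(1)$ by (5). In a round with $u_t>0$, put
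$$\sigma_t=1+\iota(\bar h(t-1)-\Lambda)+2\iota^2,\qquad k_t=h_{b_t}(t-1)-a_{b_t}\ge0.$$
Inequality (3) says $m_b\ge\iota(\Lambda-a_b)-2\iota^2$, so
$$m_b\ge\mu_b(t)-\sigma_t.\tag{7}$$
Summing over $b$ shows $\sigma_t\ge0$. Substituting (3) into (4) gives $h_{b_t}(t)\le a_{b_t}+\iota(\Lambda-a_{b_t})+3\iota$, and therefore
$$s_t\ge\sigma_t+k_t/2\ge0.\tag{8}$$
Thus $Q_t=(1-u_t)^2+u_ts_t$ is nonnegative in every round, and it equals $1$ when $u_t=0$. Also
$$Q_t=1-u_t+u_t(\mu_{b_t}(t)-1)+5\iota u_t.$$
By (6),
$$\sum_tu_t\le T'-\sum_tQ_t+O(\iota T).\tag{9}$$
Apply Lemma A.2 with $v=1+O(\iota)$ and let $S\to\infty$. Together with Section A.2, this proves part 1. Part 2 follows for $B\le2\tau$.

**The case $B=2\tau+1$.** Take $\omega'(m)=\kappa\min\{m,1\}$ with $0<\kappa\le1$, and $a=h(t-\tau-1)$. In a round with $u_t>0$, let $e_b\ge0$ be the slack in (3), and let $\nu=\frac1B\sum_b(1-m_b)_+$. Averaging over $b$ gives
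$$\Lambda=\bar a+1+\kappa-\kappa\nu-\bar e+2\iota.$$
Write $\operatorname{osc}$ for the largest entry minus the smallest. The definition of $e_b$ gives
$$\operatorname{osc}(a)\le B\bar e+2\operatorname{osc}(m)\le B\bar e+4B\nu.$$
Set $w_t=\min\{1,\operatorname{osc}h(t-\tau-1)\}$, so that $\kappa\nu+\bar e\ge\kappa w_t/(4B)$. Using (4) and $m_{b_t}\ge u_t-3\iota$, we obtain
$$u_t\le1+\bar h(t-1)-h_{b_t}(t-1)-\frac1B\sum_{i=1}^\tau u_{t-i}-\frac{\kappa w_t}{4B}+\kappa|1-u_t|+6\iota.$$
Multiply by $u_t$, sum, and use (6). With $\rho_t=u_t-1$, this gives
$$\frac{\tau+1}B\sum_tu_t^2+\frac1B\sum_t\sum_{i=1}^\tau u_tu_{t-i}\le\sum_tu_t-\frac\kappa{4B}\sum_tw_t+O\Big(\kappa\sum_t|\rho_t|+\iota T\Big).$$
Since $2\rho_t\rho_{t-i}\ge-\rho_t^2-\rho_{t-i}^2$, the left side is at least
$$T'+2\sum_t\rho_t+\frac1B\sum_t\rho_t^2-O(1).$$
The triangle inequality for $\operatorname{osc}$ gives $w_t+w_{t-1}\ge\min\{1,u_{t-\tau-1}\}\ge1-|\rho_{t-\tau-1}|$. Finally, $O(\kappa)|\rho|-\rho^2/B\le O(\kappa^2)$. Hence
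$$\sum_t\rho_t\le-\frac{\kappa T'}{8B}+O\big((\kappa^2+\iota)T+1\big).$$
For small $\kappa$ and $\iota\le\kappa^2$, Lemma A.2 applies with $v<1$. ∎

### A.5 Proof of Theorem 5.4, part 3

We attach a small time stamp to each answer. An algorithm cannot use the answer without showing the stamp. The oracle then gives more reliable answers on blocks whose stamps look old. Below the threshold, these blocks are too often in transit for the algorithm to benefit.

**The oracle.** Take $\phi$ and $c_0$ from Lemma B.2. Fix a small $\varepsilon>0$, choose $\iota\le\varepsilon^2$, and let $\omega'(m)=(S-1)m$. Add *stamp coordinates* $\mathbf e_{b,1},\dots,\mathbf e_{b,T}$ to each block. The function $F$ ignores them, and they do not count as positions.

At a point $z$ in round $t$, let $\ell_b$ be the largest $s$ with $|\langle z,\mathbf e_{b,s}\rangle|>\delta$, or $-\infty$ if there is none. Define
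$$A_b=t-\ell_b,\qquad\psi_b=\phi(A_b)-\frac1B\sum_{b'}m_{b'}\phi(A_{b'}),\qquad p_b=\frac1{1+\varepsilon(1-\psi_b)}.$$
Here $|\psi_b|\le1$ and $\sum_bm_b\psi_b=0$. With independent $\chi_b\sim\mathrm{Bernoulli}(p_b)$ and independent fair signs, the oracle returns
$$[\gamma_t(z)]_b=\frac{\chi_b}{p_b}\,\frac{[c(z)]_b}{\sqrt{BS}}\pm\iota\,\mathbf e_{b,t}.$$
It is unbiased, and its second moment is at most
$$\frac1B\sum_b\frac{m_b}{p_b}+B\iota^2=1+\varepsilon+B\iota^2=:\Gamma^2.$$

**Stamps cannot be forged or removed.** Suppose $y_t\ne0$. Then $z_t$ is within $\delta$ of some $\sum_{s\le t-\tau-1}\alpha_sy_s$. Each stamp occurs in at most one answer. Therefore $\ell_b$, if finite, is a delivered round that queried $b$.

Every later nonzero delivered answer in block $b$ has $|\alpha_s|\le2\delta/\iota$. Entries of answers are at most $3$ in absolute value. So for all positions $j>h_b(\ell_b)$,
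$$|(z_t)_{b,j}|\le\delta(1+6T/\iota)\le\lambda\iota$$
when $\delta$ is small. We may thus use $a_b=h_b(\ell_b)$ in (7)–(9).

We will show that, with probability $1-o(1)$, every admissible $T'$ satisfies
$$\sum_tQ_t\ge\varepsilon\big(1+c_0-O(\varepsilon^{1/4})\big)T'-o(T).\tag{10}$$
Since $c_0\le1$, we may assume $\sum_tQ_t\le2\varepsilon T'$. Call round $t$ *good* if $Q_t\le\sqrt\varepsilon$. At most $2\sqrt\varepsilon\,T'$ rounds are bad. In a good round, (8) shows that $|u_t-1|$, $|\mu_{b_t}(t)-1|$, $\sigma_t$ and $k_t$ are all $O(\varepsilon^{1/4})$.

**Step 1: the masses are nearly uniform.** Let $\Psi(t)=\frac1{2\iota}\sum_b(\mu_b(t)-1)_+^2=O(1/\iota)$. In round $t$, $\mu_b$ changes by $\iota u_t(1/B-\mathbf 1[b=b_t])$. By convexity,
$$\Psi(t+1)-\Psi(t)\ge u_t\Big(\frac1B\sum_b(\mu_b(t)-1)_+-(\mu_{b_t}(t)-1)_+\Big).$$
Sum over $t$, and use $\sum_b(\mu_b-1)=0$ to exchange positive and negative parts. With $E=\varepsilon^{1/4}T'+1/\iota$, we get
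$$\sum_{t\text{ good}}\sum_b(1-\mu_b(t))_+=O(E).$$
By (7) and $0\le\phi\le1$,
$$\sum_t\psi_{b_t}(t)\le\sum_{t\text{ good}}\Big(\phi(A_{b_t}(t))-\frac1B\sum_b\phi(A_b(t))\Big)+O(E).\tag{11}$$

**Step 2: the queried block looks younger than average.** Call $(s,t)$ a *good pair* if $s<t$ are consecutive queries to the same block $b$ and both rounds are good. All but $O(E)$ rounds are the second member of a good pair. Let $X=t-s$.

In round $t$ we must have $\ell_b=s$. Otherwise $k_t\ge u_s\ge1/2$, which is impossible for small $\varepsilon$. Thus $A_b(t)=X$ and $X\ge\tau+1\ge2$.

In any good round $t'\in[s+\tau+1,t+\tau]$, the last delivered query to $b$ is $s$, so $A_b(t')\ge t'-s$. For a fixed block these intervals are disjoint. Removing bad rounds and rounds beyond $T'$ from them costs $O(E)$ in total. Since $\phi$ is nonnegative and nondecreasing, (11) and Lemma B.2 give
$$\sum_t\psi_{b_t}(t)\le\sum_{\text{good pairs}}\Big(\phi(X)-\frac1B\sum_{a=\tau+1}^{\tau+X}\phi(a)\Big)+O(E)\le-c_0T'+O(E).\tag{12}$$

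**Step 3: too many queries fail.** Draw the coins $\chi_b$ in every round, even when the template oracle is not used. If $\chi_{b_t}=0$, then $u_t=0$ and $Q_t=1$. Given the embedding, the algorithm's seed and the earlier samples, this has probability
$$1-p_{b_t}\ge\varepsilon(1-\psi_{b_t}(t))-4\varepsilon^2.$$
By Azuma's inequality and a union bound, with probability $1-o(1)$, every admissible $T'$ satisfies
$$\sum_tQ_t\ge\varepsilon T'-\varepsilon\sum_t\psi_{b_t}(t)-4\varepsilon^2T'-T^{2/3}.$$
With (12), this proves (10).

By (9) and (10), for small $\varepsilon$, Lemma A.2 applies with $v=1-\varepsilon(1+c_0/2)$. Then
$$v\Gamma^2=1-c_0\varepsilon/2+O(\varepsilon^2)<1,$$
so $P>B$. ∎

## Appendix B: Supporting Lemmas

A *template* consists of:

- a convex 1-Lipschitz function $F$ on $(\mathbb R^D)^B$ with $F(0)\le0$;
- a unit vector $z^*$ with $F(z^*)\le-n^{-1/2}$, where $n\ge1$;
- an oracle $\gamma_t$ for $F$ satisfying Assumption 5.2 with $G=\Gamma\ge1$.

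Let $U=\operatorname{diag}(U_1,\dots,U_B)$, where the $U_b$ are independent, uniformly random $d_0\times D$ matrices with orthonormal columns. For $0<\delta<1$, define
$$f_U(\theta)=\max\big\{(1-\delta)F(U^\top\theta),\ \|\theta\|-2,\ -(1-\delta)n^{-1/2}\big\}.$$
The unit vector $Uz^*$ is a minimizer, with value $-(1-\delta)n^{-1/2}$. When the first term attains the maximum, the oracle returns $(1-\delta)U\gamma_t(U^\top\theta)$. Otherwise it returns $\theta/\|\theta\|$ or $0$, according to the active term.

Write $z_t=U^\top\theta_t$ and $\hat z=U^\top\hat\theta$. Put $y_t=[\gamma_t(z_t)]_{b_t}$ if the template oracle is used in round $t$, and $y_t=0$ otherwise.

**Lemma B.1.** If $d_0$ is large enough in terms of $B,D,T,\delta$, then for every algorithm, with probability at least $1-\delta$:

1. Whenever $y_t\ne0$, the point $z_t$ is within $\delta$ of $\operatorname{span}\{y_s:s\le t-\tau-1\}$.
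2. Either $f_U(\hat\theta)\ge0$, or $\hat z$ is within $\delta$ of $\operatorname{span}\{y_s:s\le T\}$.

*Proof.* Fix the algorithm's seed and the samples, and treat $\hat\theta$ as a last query. Reveal $U^\top\theta_t$ when $\theta_t$ is chosen, and reveal $Uy_s$ when answer $s$ is delivered. These observations determine the run.

At the moment a query $\theta$ is chosen, let $Y_b$ be the span of the delivered $y_s$ in block $b$. Let $X_b$ be spanned by $U_bY_b$ and block $b$ of the earlier queries. An orthogonal map fixing $X_b$ pointwise preserves all observations so far. By induction on the observations, the conditional law of $U_b$ is invariant under left multiplication by such maps.

Let $e$ be the normalized component of $[\theta]_b$ orthogonal to $X_b$, when this is nonzero. By the invariance, $\mathbb E\|U_b^\top e\|^2$ equals its average over an orthonormal basis of $X_b^\perp$. It is therefore at most $D/(d_0-2T)$. Let $\zeta^2$ be the sum of $\|U_b^\top e\|^2$ over all blocks and queries. For large $d_0$, Markov's inequality gives $\zeta\le\delta^2/4$ with probability at least $1-\delta$.

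The vectors $e$ are orthonormal. Every query can be written as $\theta=Uy+w$, where $y$ is in the span of the delivered $y_s$ and $w$ is in the span of the vectors $e$. Thus
$$\|U^\top w\|\le\zeta\|w\|,\qquad\|\theta\|\ge\|(I-UU^\top)w\|\ge\|w\|/2.$$
It follows that $\|U^\top\theta-y\|\le2\zeta\|\theta\|\le\delta$ whenever $\|\theta\|\le2/\delta$. If $\|\theta\|>2/\delta$, the second term of $f_U$ is positive and strictly exceeds the first, so the template oracle is not used. ∎

**Lemma B.2.** Suppose $\tau\ge1$ and $B<(\tau+1)^{\tau+1}/\tau^\tau$. There are a nondecreasing function $\phi:\mathbb Z\cup\{\infty\}\to[0,1]$ and a constant $c_0\in(0,1]$ such that, for every integer $X\ge2$,
$$\phi(X)+c_0\le\frac1B\sum_{a=\tau+1}^{\tau+X}\phi(a).$$

*Proof.* Define Shearer's sequence by $Z_k=1$ for $k\le0$ and
$$Z_k=Z_{k-1}-Z_{k-\tau-1}/B\qquad(k\ge1).$$
Suppose all its terms are positive. For $k\ge1$, the ratios $\varrho_k=Z_k/Z_{k-1}$ satisfy
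$$\varrho_k=1-\frac1{B\varrho_{k-1}\cdots\varrho_{k-\tau}}.$$
They are nonincreasing by induction. Positivity forces $\varrho_{k-1}\cdots\varrho_{k-\tau}>1/B$, so they have a positive limit $\varrho$ with $(1-\varrho)\varrho^\tau=1/B$. But the left side is at most $\tau^\tau/(\tau+1)^{\tau+1}<1/B$, a contradiction.

Let $M-1$ be the first index with $Z_{M-1}\le0$. Then $Z_M<0$, because $Z_{M-\tau-1}>0$. Set $\phi(a)=Z_{M-a}$ for $a\ge2$, set $\phi(a)=0$ for $a\le1$, and set $\phi(\infty)=1$. This function is nondecreasing with values in $[0,1]$. For $2\le X\le M$, telescoping the recursion gives
$$\phi(X)-Z_M=\frac1B\sum_{a=\tau+1}^{\tau+X}\phi(a).$$
For $X>M$ the left side stays constant and the right side grows. Take $c_0=\min\{1,-Z_M\}$. ∎
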